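# The Price of a Harm Threshold in Model-Free Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In dose finding and content recommendation, an action is often judged by its benefit and by how far its mean harm, given the context, exceeds a threshold. We determine what happens to regret when benefit and harm follow no parametric model. The learner faces i.i.d. contexts with $N$ possible values, has $K$ arms and $T\ge N$ rounds, and competes with a finite class $\Pi$ of decision rules. Excess harm is either penalized or treated as a constraint. In the latter case some rule in $\Pi$ must be safe, and regret is the larger of lost benefit and cumulative excess harm.

We prove two main results. (i) When $\Pi$ contains two fixed arms, the minimax regret is $\Theta(\sqrt{NT/\log N})$ under the penalty and $\Theta(\sqrt{NT/\log^3N})$ under the constraint, provided that $N^{1+\delta}\le T\le N^{1/\delta}$ and $K\log|\Pi|\le N^{1-\delta}$ for a fixed $\delta>0$. (ii) For every $\Pi$, both regrets can be kept to $\tilde{\mathcal O}(\sqrt{(N+K\log|\Pi|)T})$, so the numbers of contexts and arms enter additively. The lower bound construction also shows that, with Hölder coefficient functions of exponent at most one, matching the better of two fixed doses costs the full nonparametric rate up to logarithmic factors.

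## 1 Introduction

A contextual bandit learner repeatedly sees a context, pulls an arm and observes the outcome. There are two standard ways to obtain regret of order $\sqrt T$. One assumes a model for the mean outcome. The other assumes no model and competes with a restricted class of decision rules. The second approach protects against a wrong model: however complicated the patients are, a trial can do almost as well as the best fixed dose.

*Maximizing Benefits under Harm Constraints: A Generalized Linear Contextual Bandit Approach* (henceforth MBH) takes the first approach to a problem with two outcomes. An arm with mean benefit $q$ and mean harm $p$ at the current context has value $q-\lambda(p-\theta)_+$. MBH model both means by generalized linear models with parametric varying coefficients and state an $\mathcal O(\sqrt{T\log T})$ regret bound. They propose nonparametric coefficients as the next step.

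We ask how far the model can be relaxed. One might expect the second approach to remain available, at least against fixed doses. It does not. The threshold is applied to a conditional mean, so the value of an arm is not the expectation of anything observed in one round. Matching a fixed dose then requires repeated observations at the same contexts.

We determine this cost up to constant factors when $T$ is polynomial in, and polynomially larger than, $N$, and $K\log|\Pi|$ is polynomially smaller than $N$. The two definitions of the best arm discussed by MBH, a penalty and a constraint, turn out to differ by a factor of $\log N$. We also show that, up to logarithms, the cost of the contexts is paid once rather than once per arm. For example, with $N=K=T^{2/3}$ most context–arm pairs are never observed, yet regret against the best fixed arm is $\tilde\Theta(T^{5/6})$.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the policies and the main theorems. Section 5 applies them to varying coefficient models, and Section 6 concludes. Complete proofs are in the Appendix.

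## 2 Related Work

**1) Competing with a class of rules:** With a single observed reward, regret $\tilde{\mathcal O}(\sqrt{KT\log|\Pi|})$ is attainable on any context space (Auer et al., 2002; Dudík et al., 2011). Agrawal et al. (2016) allow concave functions of outcomes averaged over all contexts. Our nonlinearity is applied before that average. We use the elimination scheme of Dudík et al. together with the estimator of Catoni (2012), a combination similar to that of Camilleri et al. (2021).

**2) Safety-constrained bandits:** Chen et al. (2022) control regret and excess risk without contexts. Running a separate bandit for each context gives $\tilde{\mathcal O}(\sqrt{NKT})$, the best model-free guarantee that we could extract from earlier work. Contextual results rely on a model class for the cost (Pacchiano et al., 2024; Hu et al., 2025; Pandit et al., 2026). Linear regret under misspecification is familiar when the benchmark is the unrestricted optimum (Foster et al., 2020). Here it occurs against two fixed arms.

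**3) Nonsmooth functionals:** Approximation and moment matching give logarithmic gains in estimating $L_1$ norms (Lepski et al., 1999; Cai & Low, 2011; Jiao et al., 2018). Our penalized rate per round is the rate found there, and our trigonometric estimator follows the idea of Lepski et al. An estimation lower bound does not itself bound regret, because a learner can outperform $\Pi$ by personalizing. We control this gain using priors with a small second moment. Han et al. (2020) use such priors for a different purpose.

**4) One-sided testing and multilevel estimation:** For testing an orthant, Blanchard et al. (2018), following Juditsky & Nemirovski (2002), prove a lower bound that is a factor $\log^{3/2}$ below their upper bound. We use their priors. The growth of Chebyshev polynomials outside $[-1,1]$ is used for a one-sided problem by Carpentier et al. (2021). Our sampling schedule adapts multilevel Monte Carlo (Giles, 2008; Bujok et al., 2015) to contexts whose arrivals the learner cannot choose.

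Table 1: Regret guarantees. The last two rows hold under the conditions of Corollary 1(a).

| Result | Objective | Model | Regret |
|---|---|---|---|
| MBH, as stated | penalty | parametric | $\mathcal O(\sqrt{T\log T})$ |
| Auer et al. | no threshold | none | $\mathcal O(\sqrt{KT\log\lvert\Pi\rvert})$ |
| One bandit per context | either | none | $\tilde{\mathcal O}(\sqrt{NKT})$ |
| **Theorem 1** | either | none | $\tilde{\mathcal O}(\sqrt{(N+K\log\lvert\Pi\rvert)T})$ |
| **Corollary 1** | penalty | none | $\Theta(\sqrt{NT/\log N})$ |
| **Corollary 1** | constraint | none | $\Theta(\sqrt{NT/\log^3N})$ |

## 3 System Model and Problem Formulation

In round $t\le T$, a context $X_t$ is drawn independently from an unknown distribution $\nu$ on $\mathcal X$. Unless stated otherwise, $\mathcal X=\{1,\dots,N\}$. The learner pulls $A_t\in\{1,\dots,K\}$, where $K\ge2$. It observes a harm $Y_t\in[0,1]$ and a reward $Z_t\in[0,1]$. Given the past, their law depends only on $(X_t,A_t)$, and their means are $p(X_t,A_t)$ and $q(X_t,A_t)$. The functions $p$ and $q$ are arbitrary.

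The threshold $\theta\in(0,1)$ and the penalty $\lambda>0$ are fixed and known. Constants $c,C>0$ may depend on them and may change from line to line. The notations $\tilde{\mathcal O}$ and $\tilde\Theta$ hide powers of $\log T$.

**1) Definition of the best rule:** Let $\Pi$ be a known finite class of rules $\rho:\mathcal X\to\{1,\dots,K\}$. Define the benefit and excess harm of a rule, and of the learner, by

$$Q(\rho)=\mathbb E\,q(X,\rho(X)),\qquad H(\rho)=\mathbb E\,(p(X,\rho(X))-\theta)_+,$$

$$Q_T=\mathbb E\sum_{t\le T}q(X_t,A_t),\qquad H_T=\mathbb E\sum_{t\le T}(p(X_t,A_t)-\theta)_+ .$$

The *penalized regret* is

$$R_T=T\max_{\rho\in\Pi}\{Q(\rho)-\lambda H(\rho)\}-(Q_T-\lambda H_T).$$

When $\Pi$ contains all rules, this is the expectation of the regret in MBH.

Call $\rho$ *safe* if $H(\rho)=0$. On instances where $\Pi$ contains a safe rule, let $\rho^*$ be a safe rule with the largest benefit $Q^*$. The *constrained regret* is

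$$R'_T=\max\{TQ^*-Q_T,\ H_T\}.$$

Its benchmark corresponds to equation 3 of MBH. The learner is not told which rules are safe, and it need not follow a rule in $\Pi$.

**Remark 3.1.** If $\theta$ or $\lambda$ were zero, $Z_t-\lambda Y_t$ would be an unbiased observation of the penalized value. Then $R_T=\mathcal O(\sqrt{KT\log|\Pi|})$ would be attainable for every $N$.

**2) Varying coefficient models:** MBH give arm $k$ a dose $u_k$ and assume

$$p(x,k)=g\big(b_0(x)+b_1(x)u_k\big),\qquad q(x,k)=h\big(c_0(x)+c_1(x)u_k+c_2(x)u_k^2\big).$$

Our upper bounds do not use this structure. Our lower bound instances all have it, with logistic $g$ and $h$, two dose levels, bounded coefficient functions and $b_1>0$.

## 4 Policy Design and Main Results

Assume $T\ge\max\{N,3\}$ and put

$$D=K\log(|\Pi|T)\log^2T,\qquad \ell=\big\lceil\tfrac15\log(e+N/D)\big\rceil,\qquad \alpha=2^{-\ell}.$$

Let $J_0$ be the least positive integer with $4^{J_0}\ge\ell$.

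Uniform exploration with a fresh arm in every round leaves about $T/(NK)$ observations per context–arm pair. We instead hold an arm fixed at a context over windows of different lengths. Long windows resolve the threshold, and short windows keep the variance small.

**1) Cells and clock:** Play arbitrarily for $n_0=\lceil16N\log T\rceil$ rounds, and let $n_x$ count the visits to $x$. Split $x$ into $M_x=1+\lfloor2Nn_x/n_0\rfloor$ *cells*, and assign each later visit to one of them uniformly at random. There are at most $3N$ cells. Rules and means are defined on cells through their contexts.

Give the later rounds artificial arrival times with independent exponential gaps of rate $N$. The cells are then visited by independent Poisson processes with rates $r_c=N\nu(x)/M_x$. The initialization *succeeds* if every $r_c\le1$.

**2) Epochs:** An epoch has a level $J\ge J_0$, an active set $\mathcal A\subseteq\Pi$ and a leader $\hat\rho\in\Pi$. For each $j=0,\dots,J$, it contains

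$$m_j=\lceil4^{J-j}/(J+1)\rceil$$

clock windows of length $4^j$, laid end to end. Its total length lies between $4^J$ and $3\cdot4^J$.

For a distribution $W$ on rules, write $P_W(k\mid c)=W\{\rho:\rho(c)=k\}$. Choose $W$ on $\mathcal A$ to maximize $\sum\log P_W(k\mid c)$, where the sum runs over the pairs $(c,k)$ used by some active rule. Let $\bar W=(1-\alpha)\delta_{\hat\rho}+\alpha W$ and $P=P_{\bar W}$. For each cell $c$ and window $I$, independently draw $A_{c,I}\sim P(\cdot\mid c)$ and pull it at every visit to $c$ during $I$.

**3) Window statistics:** From the harms $Y_1,\dots,Y_n$ seen at one cell in an interval of length $\tau$, form

$$G(\omega)=\prod_{m=1}^n\Big(1+\frac{\mathrm i\,\omega(Y_m-\theta)}{\tau}\Big).$$

Let $\Omega=2^J\sqrt\ell$. Divide $(0,\Omega]$ into the bands $\mathcal B_0=(0,1]$, $\mathcal B_j=(2^{j-1},2^j]$ for $0<j<J$, and $\mathcal B_J=(2^{J-1},\Omega]$. Take the shift $v=0$ for the penalty and $v=2^{-J}\sqrt\ell\le1$ for the constraint. A window of length $4^j$ yields

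$$h_j=\frac1\pi\int_{\mathcal B_j}\frac{1-\operatorname{Re}\big(e^{-\mathrm i\omega v}G(\omega)\big)}{\omega^2}\,d\omega+\mathbf 1\{j=0\}\Big(\frac{\sum_m(Y_m-\theta)-v}{2}+\frac1{\pi\Omega}\Big).$$

For the constraint, $h_J$ receives one more term. Cut its window into $\ell$ equal intervals, with products $G_1,\dots,G_\ell$, and put $B_i=1+\int_0^1\operatorname{Im}G_i(u/v)\,du$. Let $\mathsf T_\ell(z)=\sum_it_iz^i$ be the Chebyshev polynomial of degree $\ell$. Add to $h_J$ the quantity

$$\frac{30v}{\ell^2}\sum_{i=0}^{\ell}t_i\,B_1\cdots B_i. \tag{1}$$

**4) Estimates:** Let $h_{c,I}$ be the statistic of cell $c$ in a window $I$ of length $4^j$. For $\rho\in\mathcal A$, define

$$\xi_{c,I}=\frac{\mathbf 1\{A_{c,I}=\rho(c)\}\,h_{c,I}}{N\,m_j\,P(\rho(c)\mid c)},\qquad \hat H(\rho)=\frac1\eta\sum_{c,I}\psi(\eta\,\xi_{c,I}),$$

where $\psi(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2)$ and $\eta=2^J\log(|\Pi|T)\sqrt{N/(98^\ell D)}$. Define $\hat Q(\rho)$ in the same way from the windows of length one, with the sum of the observed rewards in place of $h_{c,I}$.

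Let $\gamma=1$ for the penalty and $\gamma=3$ for the constraint. For a large absolute constant $C_0\ge1$, put

$$\varepsilon_J=C_0\,2^{-J}\big(\sqrt{D/N}+\ell^{-\gamma/2}\big).$$

Both algorithms start after the initialization and stop at round $T$.

---

**Algorithm 1:** Multilevel elimination with a harm penalty

Set $\mathcal A=\Pi$. For $J=J_0,J_0+1,\dots$:

1. Run an epoch of level $J$, with any member of $\mathcal A$ as leader.
2. Keep the rules whose $\hat Q-\lambda\hat H$ is within $2(1+\lambda)\varepsilon_J$ of the largest.

---

Under the constraint, a rule cannot be discarded permanently for low benefit, since the rules above it may later prove unsafe. Algorithm 2 searches downward in benefit and pays for the search with the leader's surplus.

---

**Algorithm 2:** Multilevel elimination with a harm constraint

Set $U=1$ and choose any leader $\hat\rho$. In each phase $J=J_0,J_0+1,\dots$, run probes $i=1,2,\dots$ as follows.

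1. Set $U_i=U-\alpha^{-i}\varepsilon_J$ and $\mathcal A=\Pi$.
2. For $j=J_0,\dots,J$, while $\mathcal A\neq\emptyset$, run an epoch of level $j$ and remove the rules with $\hat H>\varepsilon_j$ or $\hat Q<U_i-\varepsilon_j$.
3. If $\mathcal A=\emptyset$, start the next probe. Otherwise let $\hat\rho$ maximize the latest $\hat Q$ over $\mathcal A$, set $U=\min\{1,\hat Q(\hat\rho)+\varepsilon_J\}$, and start the next phase.

---

The analysis rests on two lemmas.

**Lemma 1.** *Fix a cell of rate $r\le1$ and an arm with mean harm $p$ there. Put $s=r(p-\theta)$ and $F=\sum_{j=0}^J\mathbb Eh_j$. Then $\mathbb Eh_j^2\le C4^{-j}$ for $j<J$ and $\mathbb Eh_J^2\le C\,49^\ell4^{-J}$, with $C$ absolute. Moreover:*

*(a) For the penalty, $|F-s_+|\le2^{-J}\ell^{-1/2}$.*

*(b) For the constraint, let $\epsilon=2^{-J}\ell^{-3/2}$. Then $F\ge s_+/2-31\epsilon$, and $F\le31\epsilon$ if $s\le0$.*

Let $J_*$ be the least integer $J\ge J_0$ with $N4^J\ge2T$.

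**Lemma 2.** *Suppose $T>n_0$ and the initialization succeeds. Given the past, an epoch of level $J\le J_*$ is accurate with probability at least $1-4/T^2$. Accurate means that, for every active $\rho$:*

- *$|\hat Q(\rho)-Q(\rho)|\le\varepsilon_J$;*
- *for the penalty, $|\hat H(\rho)-H(\rho)|\le\varepsilon_J$;*
- *for the constraint, $\hat H(\rho)\ge H(\rho)/2-\varepsilon_J$, and $\hat H(\rho)\le\varepsilon_J$ if $\rho$ is safe.*

**Theorem 1 (upper bounds).** *Let $T\ge\max\{N,3\}$. On every instance, Algorithm 1 satisfies*

$$R_T\le C\Big(N\log T+\sqrt{DT}+\sqrt{NT/\ell}\Big).$$

*On every instance where $\Pi$ contains a safe rule, Algorithm 2 satisfies*

$$R'_T\le C\Big(N\log^2T+\frac{\log T}{\ell}\sqrt{DT}+\frac{\log T}{\ell}\sqrt{NT/\ell^3}\Big).$$

*Sketch of proof.* The three terms come from the initialization and lowest-level epochs, from sampling error, and from the resolution of the longest window. An epoch of level $J$ has about $N4^J$ rounds, each costing $\mathcal O(\varepsilon_J)$. Each phase of Algorithm 2 needs $\mathcal O(\log T/\ell)$ probes. Appendix C gives the details.

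**Theorem 2 (lower bounds).** *Let $N\ge2$, let $\nu$ be uniform and known, and let $\Pi$ contain two constant rules. For every learner, there are Bernoulli instances of the logistic varying coefficient model, each with a safe rule in $\Pi$, on which respectively*

$$R_T\ge c\min\Big\{\frac{T}{\log N},\sqrt{\frac{NT}{\log N}}\Big\},\qquad R'_T\ge c\min\Big\{\frac{T}{\log^2N},\sqrt{\frac{NT}{\log^3N}}\Big\}.$$

*Sketch of proof.* Perturb the harm of the higher dose around $\theta$, independently across contexts, by at most $a\approx\sqrt{LN/T}$ with $L\approx\log N$. Two priors with $L$ common moments cannot be told apart. Their excess harms can differ by order $a/L$, or by order $a/L^2$ if one prior must be safe. In the penalized problem, personalizing gains only in proportion to the second moment of the prior, which we keep of order $(a/L)^2$. Appendix D gives the details.

**Corollary 1.** *(a) Fix $\delta\in(0,1)$. Suppose that $N\ge2$, that $\Pi$ contains two constant rules, that $N^{1+\delta}\le T\le N^{1/\delta}$, and that $K\log|\Pi|\le N^{1-\delta}$. Then, with constants depending also on $\delta$,*

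$$\inf_{\rm learners}\ \sup_{\rm instances}R_T\asymp\sqrt{\frac{NT}{\log N}},\qquad \inf_{\rm learners}\ \sup_{\rm instances}R'_T\asymp\sqrt{\frac{NT}{\log^3N}}.$$

*(b) If $\Pi$ consists of the $K$ constant rules, $T\ge3$ and $2\le N,K\le T$, both minimax regrets are $\tilde\Theta(\sqrt{(N+K)T})$.*

*Proof.* In (a), $D\le CN^{1-\delta}\log^3N$, so $\ell\asymp\log N\asymp\log T$. The last term dominates each bound in Theorem 1, and Theorem 2 matches it.

In (b), Theorem 1 gives the upper bound because $N\le\sqrt{NT}$. Theorem 2 gives the lower bound $c\sqrt{NT}/\log^2N$. Instances with zero harm include all $K$-armed Bernoulli bandits, whose minimax regret is at least $c\sqrt{KT}$ for $K\le T$ (Auer et al., 2002). ∎

## 5 Examples

We now take continuous contexts and $K=2$. The class $\Pi$ consists of the two fixed doses. Both examples are proved in Appendix E.

**1) A slightly wrong model:** Let $X_t$ be uniform on $[0,1]$. For every sufficiently small $a>0$, every $T$ and every learner, there is an instance with

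$$R_T\ge c\,aT.$$

Its benefit does not depend on the context, and its mean harm is uniformly within $a$ of a context-free logistic model. The same holds for $R'_T$. Thus no uniform sublinear guarantee survives a fixed error in the harm model, even against fixed doses.

**2) Nonparametric coefficients:** Let $X_t$ be uniform on $[0,1]^d$. Consider all instances whose mean functions are $\beta$-Hölder with constant one in the maximum norm, where $0<\beta\le1$. For large $T$, both minimax regrets lie between

$$c\,T^{\frac{\beta+d}{2\beta+d}}/\log^2T\qquad\text{and}\qquad C\,T^{\frac{\beta+d}{2\beta+d}},$$

with constants depending also on $\beta$ and $d$. The hard instances have $\beta$-Hölder logistic coefficient functions. The exponent is the one for learning the best arm at *every* context in an ordinary bandit without a margin condition (Perchet & Rigollet, 2013).

## 6 Conclusion

Under a harm threshold, restricting the benchmark does not replace a model. Even two fixed doses cost $\sqrt{NT}$ up to logarithms, and Corollary 1(a) identifies the exact logarithms in a polynomial range of parameters. Restricting the benchmark does remove the product of $N$ and $K$.

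Logarithmic gaps remain outside that range and in the Hölder example. Our policies enumerate $\Pi$, and they control cumulative excess harm rather than the safety of every round. Oracle-efficient versions and adversarial contexts are left open.

## Appendix

### A. Proof of Lemma 1

The number $n$ of visits in an interval of length $\tau$ is Poisson with mean $r\tau$. Its generating function gives

$$\mathbb EG(\omega)=e^{\mathrm i\omega s},\qquad \mathbb E|G(\omega)|^2=\exp\big(r\omega^2\,\mathbb E(Y-\theta)^2/\tau\big)\le e^{\omega^2/\tau}. \tag{2}$$

**Second moments.** For $j=0$, the function $e^{-\mathrm i\omega v}G(\omega)$ is a power series in $\mathrm i\omega$ with constant term one. Its coefficients are real, and their absolute values sum to at most $e\,2^n$. Hence

$$|1-\operatorname{Re}(e^{-\mathrm i\omega v}G(\omega))|\le e\,2^n\omega^2\qquad(0\le\omega\le1).$$

Since $\mathbb E4^n\le e^3$, we get $\mathbb Eh_0^2\le C$.

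For $j\ge1$, apply Minkowski's inequality, (2), and $\int_{\mathcal B_j}\omega^{-2}d\omega\le2^{1-j}$. The integral in $h_j$ has $L^2$ norm at most $C2^{-j}$ if $j<J$, and at most $Ce^{\ell/2}2^{-J}$ if $j=J$.

In (1), each interval has length $v^{-2}$. The $B_i$ are independent, and $\|B_i\|_2\le1+\sqrt e<3$ by (2). The recurrence $\mathsf T_{k+1}=2z\mathsf T_k-\mathsf T_{k-1}$ gives $\sum_i|t_i|3^i\le7^\ell$ by induction. So (1) has $L^2$ norm at most $30\cdot7^\ell2^{-J}$.

**Means.** We have $z_+=z/2+\pi^{-1}\int_0^\infty(1-\cos\omega z)\,\omega^{-2}d\omega$. By (2), the sum of the means without (1) is therefore $f(s-v)$, where

$$f(z)=z_++\frac1\pi\int_\Omega^\infty\frac{\cos\omega z}{\omega^2}\,d\omega.$$

Bounding the integral directly, and also after integrating by parts, gives

$$|f(z)-z_+|\le\min\Big\{\frac1\Omega,\frac1{\Omega^2|z|}\Big\}. \tag{3}$$

This proves (a).

For (b), note that $1/\Omega=v/\ell\le v$ and $1/(\Omega^2v)=v/\ell^2=\epsilon$. By (2), $\mathbb EB_i=1+w(s/v)$, where

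$$w(z)=\int_0^1\sin(uz)\,du=\frac{1-\cos z}{z}.$$

Thus

$$F=f(s-v)+30\epsilon\,\mathsf T_\ell\big(1+w(s/v)\big).$$

We have $|w|\le1$ and $zw(z)\ge0$. On $[0,4]$ we have $w(z)\ge\frac z2(\frac{\sin2}2)^2\ge z/10$. Also $|\mathsf T_\ell|\le1$ on $[0,1]$, and $\mathsf T_\ell(1+u)\ge1+\ell^2u$ for $u\ge0$ by convexity. There are three cases.

- If $s\le0$, then $|f(s-v)|\le\epsilon$ by (3), so $|F|\le31\epsilon$.
- If $0<s\le4v$, the Chebyshev term is at least $3s$. By (3), $f(s-v)\ge-2\epsilon$ when $s\le v/2$, and $f(s-v)\ge-v\ge-2s$ otherwise. So $F\ge s-2\epsilon$.
- If $s>4v$, the Chebyshev term is positive and $f(s-v)\ge s-2v\ge s/2$. ∎

### B. Proof of Lemma 2

Since $T>n_0$, we have $N\ell\le T$. As $4^{J_0}\le4\ell$, it follows that

$$N4^{J_*}\le8T,\qquad J_*\le C\log T. \tag{4}$$

Fix an active $\rho$. The objective defining $W$ has at most $3NK$ terms, and its derivative in the direction $\delta_\rho-W$ is nonpositive. This gives $\sum_c1/P_W(\rho(c)\mid c)\le3NK$. Since $P\ge\alpha P_W$,

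$$\sum_c\frac1{P(\rho(c)\mid c)}\le3NK2^\ell.$$

Given everything before the starting time of the epoch, the $\xi_{c,I}$ are independent. They use independent arm draws and disjoint parts of a marked Poisson process. Let $s_c$ and $F_c$ be the quantities of Lemma 1 for cell $c$ and arm $\rho(c)$. Then

$$\sum_{c,I}\mathbb E\xi_{c,I}=\frac1N\sum_cF_c,\qquad H(\rho)=\frac1N\sum_c(s_c)_+. \tag{5}$$

Lemma 1 and $4^jm_j\ge4^J/(J+1)$ give

$$\sum_{c,I}\mathbb E\xi_{c,I}^2\le\frac{CK2^\ell}{N4^J}\big(J(J+1)+49^\ell\big)\le\frac{CK\,98^\ell\log^2T}{N4^J}=\frac{C\log(|\Pi|T)}{\eta^2}.$$

The function $\psi$ is odd and satisfies $e^{\psi(z)}\le1+z+z^2/2$. Hence

$$\mathbb Ee^{\pm\eta\hat H(\rho)}\le\exp\Big(\pm\eta\sum\mathbb E\xi_{c,I}+\frac{\eta^2}2\sum\mathbb E\xi_{c,I}^2\Big).$$

By Markov's inequality, with probability at least $1-2(|\Pi|T)^{-2}$,

$$\Big|\hat H(\rho)-\frac1N\sum_cF_c\Big|\le\frac{C\log(|\Pi|T)}{\eta}=C2^{-J}\sqrt{98^\ell D/N}.$$

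Since $98<e^5$, we have $98^\ell\ell^3\le Ce^{5\ell}\le C(1+N/D)$. The deviation is therefore at most $C2^{-J}(\sqrt{D/N}+\ell^{-3/2})$.

Combine this with (5) and Lemma 1, using that there are at most $3N$ cells and that a safe rule has every $s_c\le0$. This gives the claims about $\hat H$ when $C_0$ is large enough.

The sum of the rewards in a unit window has mean $r_cq(c,\rho(c))$ and second moment at most $2$. The same argument therefore applies to $\hat Q$, with no bias. A union bound over both estimates and all active rules finishes the proof. ∎

### C. Proof of Theorem 1

The bounds are trivial if $T\le n_0$, so assume $T>n_0$. For the analysis, let the algorithms continue beyond round $T$.

**The good event.** If $\nu(x)\le1/N$, the cells of $x$ have rate at most one. Otherwise, Chernoff's bound gives $n_x\ge n_0\nu(x)/2$ except with probability $e^{-n_0/(8N)}\le T^{-2}$, and then $M_x\ge N\nu(x)$. So the initialization fails with probability at most $1/T$.

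Put $S=\lceil4J_*/\ell\rceil\le C\log T/\ell$. Let $\mathcal E$ be the event that:

- the initialization succeeds;
- the clock has at least $T$ arrivals by time $4^{J_*}$;
- among the first $SJ_*^2$ epochs, all those of level at most $J_*$ are accurate.

Chebyshev's inequality and Lemma 2 give $\mathbb P(\mathcal E^c)\le C/T$. On $\mathcal E$, round $T$ occurs by the end of epoch $J_*$ in Algorithm 1, and by the end of phase $J_*$ in Algorithm 2.

**Accounting.** Condition on the clock and on the epochs before the one containing round $t$. The cell of round $t$ is independent of that epoch's arm draws. Its expected benefit and excess harm are therefore the averages of $Q$ and $H$ under $\bar W$.

We may thus charge every round these averages. The initialization and $\mathcal E^c$ contribute at most $CN\log T$. Given the past, an epoch of level $j$ contains at most $3N4^j$ rounds in expectation. It remains to bound the charges on $\mathcal E$.

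**Algorithm 1.** An optimal rule is never removed. Every rule surviving level $J-1$ has penalized value within $4(1+\lambda)\varepsilon_{J-1}$ of the optimum. Hence

$$R_T\le CN\log T+CN4^{J_0}+C\sum_{J=J_0+1}^{J_*}N4^J\varepsilon_{J-1}\le CN\log T+CN2^{J_*}\big(\sqrt{D/N}+\ell^{-1/2}\big).$$

By (4), $N2^{J_*}\le\sqrt{8NT}$, which proves the first bound.

**Algorithm 2.** While the epochs are accurate, a probe with $U_i\le Q^*$ never removes $\rho^*$. So a probe that empties $\mathcal A$ has $U_i>Q^*$.

Since $4^J\ge\ell$, we have $\varepsilon_J\ge16^{-J}$. As $U\le1$, this gives $U_S\le0$ in every phase $J\le J_*$. Each such phase therefore has at most $S$ probes. By induction, these phases lie within the first $SJ_*^2$ epochs.

At the end of phase $J$, the new leader and the new $U$ satisfy

$$H(\hat\rho)\le4\varepsilon_J,\qquad Q(\hat\rho)\ge U-2\varepsilon_J,\qquad U\ge Q^*. \tag{6}$$

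The first two inequalities follow from accuracy. For the third, consider the last probe. If $U_i\le Q^*$, then $\rho^*$ survives, and $\hat Q(\hat\rho)\ge\hat Q(\rho^*)\ge Q^*-\varepsilon_J$. Otherwise $\hat Q(\hat\rho)\ge U_i-\varepsilon_J>Q^*-\varepsilon_J$.

Now consider an epoch of level $j>J_0$ in probe $i$ of phase $J\ge j$. The active rules survived level $j-1$, so they have $H\le4\varepsilon_{j-1}$ and $Q\ge U_i-2\varepsilon_{j-1}$. The leader satisfies (6) for phase $J-1$.

Under $\bar W$, the average excess harm is thus at most $4\varepsilon_{j-1}$. The average benefit is at least

$$(1-\alpha)U+\alpha U_i-2\varepsilon_{j-1}=U_{i-1}-2\varepsilon_{j-1}\ge Q^*-3\varepsilon_{j-1}.$$

The last step holds for $i>1$ because probe $i-1$ emptied $\mathcal A$. For $i=1$ it holds because $U_0:=U-\varepsilon_J\ge Q^*-\varepsilon_J$.

Phases up to $J_*$ contain at most $S(J_*-j+1)$ epochs of level $j$. Charging one per round at level $J_0$, we obtain

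$$R'_T\le CN\log T+CSJ_*N4^{J_0}+CS\sum_{j=J_0+1}^{J_*}(J_*-j+1)N4^j\varepsilon_{j-1}.$$

The second term is at most $CN\log^2T$. Since $\sum_{j\le J_*}(J_*-j+1)2^j\le4\cdot2^{J_*}$, the third is at most $CS(\sqrt{DT}+\sqrt{NT/\ell^3})$. ∎

### D. Proof of Theorem 2

We prove a statement that also covers Section 5. Label the two constant rules in $\Pi$ as arms 1 and 2. Put $\sigma^2=\theta(1-\theta)$ and $a_0=\min\{\sigma^2/2,1/(2\lambda)\}$.

Divide $\mathcal X$ into $N$ regions of equal probability, and let $c(x)$ be the region of $x$. Let $\chi:\mathcal X\to[0,1]$ satisfy $\mathbb E\chi(X)\ge1/2$. For $0<a\le a_0$ and $\mu\in[-a,a]^N$, take independent Bernoulli outcomes with

$$p(x,1)=\theta/4,\qquad q(x,1)=1/4,\qquad p(x,k)=\theta+\mu_{c(x)}\chi(x)\quad(k\ge2).$$

For $k\ge2$, let $q(x,k)=3/4$ in the constrained problem. In the penalized problem let $q(x,k)=1/4+\lambda\bar e\chi(x)$, where $\bar e\in[0,a]$ is fixed in Step 2 and does not depend on $\mu$.

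Arm 1 is safe, and all means are bounded away from $0$ and $1$. Taking $u_1=0$ and $u_k=1$ for $k\ge2$ puts these instances in the logistic model of Section 3, with $c_2=0$ and $b_1>0$.

**Proposition 1.** *Let $L\ge1$ be an integer and $z=Ta^2/(N\sigma^2)$. Suppose*

$$z\le10^{-8}L,\qquad N^2\sum_{j>L}\frac{z^j}{j!}\le\frac1{64}. \tag{7}$$

*For every learner, some $\mu$ gives $R_T\ge10^{-4}\lambda aT/L$, and some $\mu$ gives $R'_T\ge aT/(64L^2)$.*

If $L=\lceil\log_2(8N)\rceil$, the first condition in (7) implies the second, because $z^j/j!\le(ez/j)^j\le4^{-j}$ for $j>L$. Theorem 2 follows with this $L$, with $\chi\equiv1$, and with $a=\min\{a_0,10^{-4}\sigma\sqrt{LN/T}\}$.

*Proof of Proposition 1.* Let all arms $k\ge2$ share one harm draw $Y_t^\circ$, and reveal it after every round. This can only help the learner. Then $A_t$ is a function of $X_{1:t}$, $Y^\circ_{1:t-1}$ and randomness whose law does not depend on $\mu$.

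**Step 1: Moment matching.** Let $\Gamma_0,\Gamma_1$ be distributions on $[-a,a]$ with equal moments up to degree $L$. Let $\mathbb P_i$ be the law of the experiment when the $\mu_c$ are i.i.d. from $\Gamma_i$.

Condition on $X_{1:T}$, and consider a region visited $n_c$ times. Relative to i.i.d. Bernoulli($\theta$) draws, its harms have likelihood ratio

$$\prod_{t:\,c(X_t)=c}\Big(1+\mu_c\,\chi(X_t)\frac{Y_t^\circ-\theta}{\sigma^2}\Big).$$

Products of the variables $(Y_t^\circ-\theta)/\sigma$ over distinct sets of rounds are orthonormal under the reference law. Expand in these products and average over each prior. The terms of degree at most $L$ agree, so the squared $L^2$ distance between the two mixtures is at most

$$4\sum_{j>L}\binom{n_c}{j}(a/\sigma)^{2j}.$$

Total variation is at most half the $L^2$ distance, and it is subadditive over independent regions. Also $\mathbb E\binom{n_c}j\le(T/N)^j/j!$. By Jensen's inequality and (7), the laws of all observations and actions satisfy

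$$\mathrm{TV}\le N\Big(\sum_{j>L}z^j/j!\Big)^{1/2}\le\frac18. \tag{8}$$

**Step 2: Priors for the penalty.** Write $\langle\cdot\rangle$ for the average over $\phi\in[0,2\pi)$. Recall that

$$\Big(\frac{\sin L\phi}{\sin\phi}\Big)^2=\sum_{|j|<L}(L-|j|)e^{2\mathrm ij\phi}.$$

Squaring shows that the Jackson kernel

$$\kappa(\phi)=\frac{3}{2L^3+L}\Big(\frac{\sin L\phi}{\sin\phi}\Big)^4=\sum_{|j|\le2L-2}\kappa_je^{2\mathrm ij\phi}$$

has $\langle\kappa\rangle=1$, $\kappa_j=\kappa_{-j}\ge0$ and $\sum_j\kappa_j=\kappa(0)\ge L$. Furthermore,

$$\kappa(\phi)\cos6L\phi=\sum_j\kappa_j\cos\big(2(3L+j)\phi\big),\qquad L+2\le3L+j\le5L. \tag{9}$$

This function is orthogonal to $\sin^m\phi$ for $0\le m\le2L+3$.

Let $\Gamma_0$ and $\Gamma_1$ be the laws of $a\sin\phi$ when $\phi$ has density $\kappa(1+\cos6L\phi)$ and $\kappa(1-\cos6L\phi)$, respectively, relative to the uniform law. Both are symmetric probability distributions, and their moments agree up to degree $2L+3$. Using $\sin^4L\phi\le\sin^2L\phi$, their common second moment satisfies

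$$a^2\langle\kappa\sin^2\phi\rangle\le\frac{3La^2}{2L^3+L}\le\frac{2a^2}{L^2}. \tag{10}$$

Let $e_i=\int u_+\,d\Gamma_i(u)$ and $\bar e=(e_0+e_1)/2$. Since $\langle|\sin\phi|\cos2k\phi\rangle=-2/(\pi(4k^2-1))$, symmetry and (9) give

$$e_1-e_0=-\big\langle|\sin\phi|\,\kappa\cos6L\phi\big\rangle\,a\ge\frac{2aL}{100\pi L^2}\ge\frac a{160L}. \tag{11}$$

**Step 3: Penalized regret.** Let $I_t=\mathbf 1\{A_t\ne1\}$, $\chi_t=\chi(X_t)$ and $V_t=(\mu_{c(X_t)})_+$. At $X_t$, arm 2 exceeds arm 1 in penalized value by $\lambda\chi_t(\bar e-V_t)$.

Compare the learner with arm 1 under $\mathbb P_1$ and with arm 2 under $\mathbb P_0$. The two regrets in round $t$ sum to $\lambda$ times

$$\mathbb E_1[\chi_tI_t(V_t-\bar e)]+\mathbb E_0[\chi_t(1-I_t)(\bar e-V_t)].$$

Since $\mathbb E_i[V_t\mid X_{1:T}]=e_i$, this expression equals

$$\frac{e_1-e_0}2\big(\mathbb E\chi_t+\mathbb E_1[\chi_tI_t]-\mathbb E_0[\chi_tI_t]\big)+\sum_{i=0}^1\mathbb E\big[\chi_t\operatorname{Cov}_i(I_t,V_t\mid X_{1:T})\big]. \tag{12}$$

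By (8) and (11), the first term is at least $\frac{a}{320L}\cdot\frac38\ge10^{-3}a/L$.

The covariances measure the gain from personalizing. Let $n$ be the number of earlier visits to the region of $X_t$. Let $\varphi(u)$ be the expectation of $I_t$ given $X_{1:T}$, when $\mu_{c(X_t)}$ is set to $u$ and the other coordinates are drawn from $\Gamma_i$.

Changing $u$ to $0$ affects only those $n$ harm draws, each with Kullback–Leibler divergence at most $u^2/\sigma^2$. Pinsker's inequality gives $|\varphi(u)-\varphi(0)|\le|u|\sqrt n/\sigma$. By the Cauchy–Schwarz inequality and (10),

$$|\operatorname{Cov}_i(I_t,V_t\mid X_{1:T})|\le\frac{\sqrt n}{\sigma}\cdot\frac{2a^2}{L^2}.$$

As $\mathbb E\sqrt n\le\sqrt{T/N}$, the sum in (12) has absolute value at most $4a\sqrt z/L^2\le4\cdot10^{-4}a/L$.

So (12) is at least $6\cdot10^{-4}a/L$ in every round. Summing over $t$, the average of $R_T$ under one of the priors is at least $3\cdot10^{-4}\lambda aT/L$.

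**Step 4: Constrained regret.** We use the following result (Blanchard et al., 2018, equation 6.5, after Juditsky & Nemirovski, 2002). For every $a>0$ and integer $L\ge1$, with $y=a/(4L^2)$, there are distributions $\Gamma_0$ on $[-a,0]$ and $\Gamma_1$ on $[-a,0]\cup\{y\}$ that have equal moments up to degree $L$ and satisfy $\Gamma_1(\{y\})\ge1/2$.

Under $\mathbb P_0$, arm 2 is safe and each pull of arm 1 loses benefit $1/2$. If $\sum_t\mathbb P_0(A_t=1)>T/16$, the average of $R'_T$ exceeds $T/32$, which suffices.

Otherwise, (8) shows that the average of $H_T$ under the second prior is at least

$$y\sum_t\mathbb E_1\big[\chi_t\mathbf 1\{\mu_{c(X_t)}=y\}I_t\big]\ge y\sum_t\Big(\frac14-\mathbb P_0(A_t=1)-\frac18\Big)\ge\frac{yT}{16}=\frac{aT}{64L^2}.\qquad∎$$

### E. Proofs for Section 5

**Example 1.** Divide $[0,1]$ into $N$ equal intervals, and take $\chi\equiv1$, $L=2$ and any $a\le a_0$. For fixed $T$ we have $z=\mathcal O(1/N)$, so (7) holds for large $N$. Proposition 1 gives both bounds. The instance with $\mu=0$ is the context-free logistic model.

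**Example 2.** Let $m=\lceil T^{1/(2\beta+d)}\rceil$, and divide $[0,1]^d$ into $N=m^d$ equal cubes.

For the lower bound, let $\chi(x)=\min\{1,4dm\operatorname{dist}(x,\partial)\}$, where $\partial$ is the union of the cube boundaries. Then $\mathbb E\chi\ge(1-\frac1{2d})^d\ge1/2$.

The function $x\mapsto\mu_{c(x)}\chi(x)$ is bounded by $a$ and is $4dma$-Lipschitz. Its $\beta$-Hölder constant is therefore at most $4dam^\beta$, and the same holds for $\bar e\chi$.

Take $a=c\,m^{-\beta}$ with $c$ small. Then $a\le a_0$, all means are Hölder with constant one, and $z\le c^2/\sigma^2\le10^{-8}$. Proposition 1 with $L=\lceil\log_2(8N)\rceil$ gives the lower bounds. The logit is Lipschitz on the range of the means, so the coefficient functions are also $\beta$-Hölder.

For the upper bound, run the algorithms with the cube index as the context. Averaging over cubes leaves the benefits unchanged and keeps safe arms safe. It changes the excess harm per round by at most $m^{-\beta}$. For large $T$ we have $N\le T$ and $\ell\asymp\log T$, so Theorem 1 bounds both regrets by

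$$C\big(\sqrt{NT}+Tm^{-\beta}\big)\le CT^{\frac{\beta+d}{2\beta+d}}.\qquad∎$$
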